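# Permanent Chaos in Tree Tensor Network Reservoirs: Lyapunov Exponents at Large Bond Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory computes the Lyapunov exponents of a discrete-time random reservoir as if its weights were redrawn at every step. We prove that for large Gaussian tree tensor network reservoirs it gives the true exponents, with frozen tensors, over infinite time and from every initial state. The tree has $N$ leaves, bond dimension at least $N^3$ and bounded output variance. The input is a bounded stationary ergodic process with bounded conditional density, and it enters with weights of order one. One scalar input suffices, and no noise is added to the nodes. The largest exponent then lies within $N^{-1/9}$ of its mean-field value. This determines the asymptotic threshold for almost sure synchronization of two trajectories. With at least four input channels and bond dimension at least $N^5$, we obtain the limiting Lyapunov spectrum. If, in addition, the inputs are independent and the gain is fixed, we obtain the asymptotic topological entropy per node.

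## 1. Introduction

Reservoir computing (RC) drives a fixed random dynamical system with a signal and trains only a readout [2]. A usable reservoir must forget its initial state, which is the echo state property (ESP). The boundary between forgetting and chaos is usually located by mean-field theory, developed for autonomous networks in [3] and for driven networks in [4, 5].

This method takes two limits in the opposite order to the one that matters. Mean-field theory, including its rigorous form [6], fixes a time horizon and lets the size grow. A Lyapunov exponent belongs to one finite network run forever. Such a network could follow mean-field chaos for a very long time and then settle into a rare stable response. The full spectrum has been studied numerically [7] and was recently calculated by Clark [8] and by Wang and Dai [9]. Both calculations assume an interchange of limits. Rigorous results are available when the Jacobians are independent or free [10, 11], and for randomly perturbed standard maps, which are strongly hyperbolic on most of phase space [12–14]. A reservoir near the edge of chaos has neither feature.

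Sasaki, Chen and Sogabe [1] introduced Tree Tensor Network Reservoir Computing (TTN-RC). They derived an expected contraction rate and a mean-field contraction constant, and found that their indicators change near the tensor scale $\sigma_T=\sqrt2$. They stress that these are averages over tensors and give no guarantee for a particular realization.

Here we show that TTN-RC is a model in which the order of limits can be settled. The reason is its product-state encoding. Changing a scalar input by slightly more than $N^{-1/2}$ makes the next encoded state almost orthogonal to what it would have been. One random input therefore chooses among about $\sqrt N$ almost independent samples of the frozen network, each containing $N$ Gaussian variables. This outweighs the $O(N)$ degrees of freedom of a state and a perturbation, so no state can behave atypically for most inputs.

For large trees with bounded output variance, and under the input assumptions of Section 2.2, we prove the following.

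- **Largest exponent.** For bond dimension $\chi\ge N^3$ and any fixed number of input channels, the mean-field exponent is the infinite-time exponent from every initial state, up to an error $N^{-1/9}$.
- **Edge of chaos.** In the same setting, two trajectories almost surely synchronize below the mean-field threshold. Above it they almost surely do not, unless they merge at the first step.
- **Spectrum.** For $\chi\ge N^5$ and at least four channels, one scalar equation gives the limiting spectrum.
- **Entropy.** For $\chi\ge N^5$, at least four channels, independent inputs and fixed gain, the topological entropy per node is asymptotic to the integral of the positive part of this spectrum.

We know of no earlier proof that a mean-field exponent is attained at infinite time in the chaotic phase of a frozen random network with a scalar input.

Section 2 defines the model, and Section 3 states the results. Section 4 discusses their meaning and limits, and Section 5 concludes. The proofs are in the Appendices.

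## 2. Methods

### 2.1 Tree tensor network reservoir

The trees of the hierarchical ensemble in [1] do not interact, so we study one tree. Write $N$ for its number of leaves and $d$ for the number of input channels. A state $x\in[0,1]^N$ is encoded as

$$
\Phi(x)=\bigotimes_{j=1}^N\phi(x_j),\qquad \phi(t)=\Big(\cos\frac{\pi t}{2},\ \sin\frac{\pi t}{2}\Big).
$$

Take any rooted binary tree with $N$ leaves. Each internal vertex carries a three-leg tensor with independent entries $\mathcal N(0,\sigma_T^2/(d_\alpha d_\beta))$, where $d_\alpha,d_\beta$ are the dimensions of its two lower legs. Leaf legs have dimension 2, internal bonds have dimension $\chi$, and the output leg has dimension $N$. Contracting the tree with $\Phi(x)$ gives $g(x)\in\mathbb R^N$. The dynamics is

$$
x(t+1)=F_{u(t)}(x(t)),\qquad F_u(x)=f\big(g(x)+Wu\big), \tag{1}
$$

where $f(a)=1/(1+e^{-a})$ acts on each coordinate.

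Collecting the scalar factors, we can write

$$
g(x)=G\,\Psi\Phi(x),\qquad \Psi=ZS,\qquad G^2=\sigma_T^{2(N-1)}2^{-N}.
$$

Here $S$ is the contraction of the non-root tensors, rescaled to entry variance $1/\chi$. The root $Z$ is an independent standard Gaussian matrix with $N$ rows. The number $G^2$ is the output variance computed in [1]. We couple all values of $\sigma_T$ by using the same $\Psi$. The *gain*

$$
\gamma=\frac{\pi}{2}G\sqrt N
$$

plays the role of the spectral radius of an echo state network.

### 2.2 Assumptions and stability measures

Fix $d\ge1$ and $K\ge1$, and put $U=[-1,1]^d$.

**(H1)** $0<G\le K$.

**(H2)** The rows $w_j$ of the fixed matrix $W$ satisfy $|w_j|\le K$. For each unit vector $e\in\mathbb R^d$, at least $N/2$ rows satisfy $|w_j\cdot e|\ge1/K$.

**(H3)** The input is a stationary ergodic process in $U$, independent of the tensors. Given its past, $u(t)$ has a density bounded by $K$.

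Assumption (H1) allows every $\sigma_T\le\sqrt2$ and all gains up to order $\sqrt N$. Independent uniform weights in $[-1,1]$ satisfy (H2) with probability $1-e^{-cN}$ for large $K$, by Hoeffding's inequality and a finite net of directions. The uniform inputs used in [1] satisfy (H3) for $K\ge2$.

Constants $c,C>0$ depend only on $d$ and $K$ unless stated otherwise, and may change from line to line. The same holds for factors $N^{o(1)}$. We always take $N$ sufficiently large.

Let

$$
J_T=DF_{u(T)}(x(T))\cdots DF_{u(1)}(x(1)),
$$

with singular values $s_1\ge\dots\ge s_N$. Time zero is omitted because $x(0)$ may be a critical point of $g$. We bound all limit points of $T^{-1}\log s_k(J_T)$, so no invariant measure has to be chosen. As in [1], we understand the ESP as convergence of two trajectories driven by the same input.

For a given input sequence, let $n(T,\varepsilon)$ be the largest number of trajectories such that any two are more than $\varepsilon$ apart at some time up to $T$. The topological entropy is

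$$
h=\lim_{\varepsilon\to0}\limsup_{T\to\infty}T^{-1}\log n(T,\varepsilon).
$$

For fixed tensors and independent inputs it is almost surely constant.

### 2.3 Mean-field quantities

Let $\xi$ be standard normal and let $j$ be uniform on $\{1,\dots,N\}$. Write $\langle\cdot\rangle$ for the average over both, and set

$$
b=\gamma^2f'(G\xi+w_j\cdot u)^2 .
$$

For $0\le\alpha<1$, define $\rho_\alpha(u)>0$ and $\ell(\alpha)$ by

$$
\Big\langle\frac{b}{\rho_\alpha(u)^2+\alpha b}\Big\rangle=1,\qquad \ell(\alpha)=\mathbb E\log\rho_\alpha(u(0)). \tag{2}
$$

The solution is unique by monotonicity. In particular $\rho_0(u)^2=\langle b\rangle$, and $\rho_0(0)$ is the mean-field contraction constant of [1]. For constant $b$, equation (2) reduces to Newman's law $\rho_\alpha^2=(1-\alpha)b$ [10].

We will use the bounds

$$
-\gamma^2\le\partial_\alpha\rho_\alpha^2\le0,\qquad c(1-\alpha)\gamma^2\le\rho_\alpha^2\le\gamma^2. \tag{3}
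$$

The first follows by differentiating (2) and using $b\le\gamma^2$. For the second, (2) gives

$$
1-\alpha=\Big\langle\frac{\rho_\alpha^2}{\rho_\alpha^2+\alpha b}\Big\rangle\le\frac{\rho_\alpha^2\langle b^{-1}\rangle}{\alpha}.
$$

Now use $\langle b^{-1}\rangle\le C\gamma^{-2}$ and monotonicity in $\alpha$.

## 3. Results

In this section, "almost surely" refers to the input, with the tensors frozen.

### 3.1 Largest exponent and the edge of chaos

**Theorem 1.** *Let $d\ge1$ and $\chi\ge N^3$, and assume (H2). With probability at least $1-e^{-N}$ over the tensors, the following hold for every $G$ satisfying (H1) and every input process satisfying (H3).*

*(a) For every $x(0)$, almost surely,*

$$
\limsup_{T\to\infty}\Big|\frac1T\log\|J_T\|-\ell(0)\Big|\le N^{-1/9}.
$$

*(b) For every pair $x(0),x'(0)$, almost surely,*

$$
\limsup_{T\to\infty}\frac1T\log|x(T)-x'(T)|\le\ell(0)+N^{-1/9}.
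$$

*(c) For every pair with $g(x(0))\ne g(x'(0))$, almost surely,*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T|x(t)-x'(t)|\ge c\,\big(\ell(0)-N^{-1/9}\big).
$$

The pairs excluded in (c) merge at the first step. They form a Lebesgue null set, since $g$ is analytic and nonconstant.

Define $\gamma_c\in[4,C]$ by

$$
\log\gamma_c=-\frac12\,\mathbb E\log\Big(\frac1N\sum_{j=1}^N f'(w_j\cdot u(0))^2\Big).
$$

**Corollary.** *Fix $\delta\in(0,1)$. For large $N$, under the assumptions and on the event of Theorem 1:*

- *If $\gamma\le(1-\delta)\gamma_c$, every pair of trajectories almost surely synchronizes exponentially fast.*
- *If $\gamma\ge(1+\delta)\gamma_c$, the largest exponent is almost surely positive from every initial state. Every pair with $g(x(0))\ne g(x'(0))$ almost surely fails to synchronize.*

*Proof.* Since $\log f'$ is 1-Lipschitz, $|\ell(0)-\log(\gamma/\gamma_c)|\le CG$. If $G\le N^{-1/4}$, this error tends to zero. Otherwise it is bounded and $\gamma\ge N^{1/4}$. In both cases Theorem 1 applies with the required sign. ∎

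### 3.2 Lyapunov spectrum

**Theorem 2.** *Let $d\ge4$ and $\chi\ge N^5$, and assume (H2). There is $c>0$ such that, with probability at least $1-e^{-N}$ over the tensors, the following holds whenever (H1) and (H3) do. For every $x(0)$ and every $1\le k\le N$, almost surely,*

$$
\limsup_{T\to\infty}\Big|\frac1T\sum_{i\le k}\log s_i(J_T)-N\int_0^{k/N}\ell(\alpha)\,d\alpha\Big|\le N^{1-c}. \tag{4}
$$

*For fixed $\delta>0$ and $k\le(1-\delta)N$, all limit points of $T^{-1}\log s_k(J_T)$ almost surely lie within $C_\delta N^{-c/2}$ of $\ell(k/N)$.*

### 3.3 Entropy

**Theorem 3.** *Let $d\ge4$ and $\chi\ge N^5$. Assume (H2) and (H3), with independent inputs, and fix $\gamma>0$. As $N\to\infty$,*

$$
\frac hN-\int_0^1\max\{\ell(\alpha),0\}\,d\alpha\longrightarrow0
$$

*in probability over the tensors.*

By (3), the integral is bounded away from zero when $\gamma\ge(1+\delta)\gamma_c$. In this setting chaos is therefore extensive at every fixed distance above the edge.

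## 4. Discussion

### 4.1 The phase boundary and the earlier indicators

In terms of the tensor scale, the edge $\gamma=\gamma_c$ lies at

$$
\sigma_c=\sqrt2\Big(\frac{8\gamma_c^2}{\pi^2N}\Big)^{1/(2N-2)}=\sqrt2\Big(1-\frac{\log N}{2N}+O(N^{-1})\Big).
$$

This confirms the limit $\sqrt2$ of [1] when $\chi\ge N^3$. The point $\sigma_T=\sqrt2$ itself is strongly chaotic, with largest exponent $\frac12\log N+O(1)$.

The expected contraction rate of [1] equals $\gamma\sqrt N/4$. At the true edge it is at least $\sqrt N$, so requiring it to be below one is very conservative. The mean-field constant is the correct indicator, once the input is included and its logarithm is averaged.

One event covers all gains allowed by (H1). Tuning the gain within the chaotic range of the Corollary therefore never reveals a stable window.

### 4.2 Mechanism and scope

The near orthogonality of encoded states is usually seen as an obstacle to learning. Here it is what makes a frozen network act like a redrawn one.

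Averaging over one input controls most steps (Appendix B). That alone gives no lower bound, because a rare step with an almost singular Jacobian could undo any amount of expansion. We control such steps by analyticity in the input (Appendix C).

Passing from a uniform bound on expected logarithmic expansion to a Lyapunov exponent is a standard idea for random maps; see [14]. Lemma 1 follows the analysis of tree-shaped tensor sketches in [15]. The determinant estimate in Appendix E uses the idea behind Gaussian estimators of permanents [16].

The results are asymptotic, and we make no claim at the sizes simulated in [1]. They do not cover fixed bond dimension, the saturated regime $G\to\infty$, or forgetting that is uniform over all input sequences. The condition $d\ge4$ is needed only to control small determinants.

## 5. Conclusion

For large TTN reservoirs with $\chi\ge N^3$ and bounded output variance, a single random input channel makes the mean-field edge of chaos correct for individual networks at infinite time. Four channels and $\chi\ge N^5$ give the spectrum and, for independent inputs at fixed gain, the entropy density. It remains open whether one channel suffices for the full spectrum, and how far the bond dimension can be lowered.

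## Appendix A. Geometry of the encoded states

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use Gaussian concentration in the following form [17]. An $L$-Lipschitz function of a standard Gaussian vector differs from its mean, or from its median, by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.

### A.1 States, chords and tangents

For $x,x'\in[0,1]^N$, put $r=|x-x'|$ and $\omega=|\Phi(x)-\Phi(x')|$. Then

$$
0\le\Phi(x)\cdot\Phi(x')=\prod_j\cos\frac{\pi(x_j-x_j')}{2}\le e^{-\pi^2r^2/8}. \tag{A1}
$$

A partial derivative of order at most two changes at most two factors, so it is bounded by $Ce^{-r^2}$.

Put $\Theta(x)=\frac2\pi D\Phi(x)$. The columns of $[\Phi(x),\Theta(x)]$ are orthonormal. Together with $1-e^{-t}\ge t/(1+t)$, this gives

$$
\min(r,1)\le\frac{\pi r/2}{\sqrt{1+\pi^2r^2/8}}\le\omega\le\min(\pi r/2,\sqrt2). \tag{A2}
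$$

For $x\ne x'$, let $p_\pm(x,x')$ be the normalizations of $\Phi(x)\pm\Phi(x')$. These two vectors are orthonormal. Writing $x=x'+rv$, we have

$$
p_-=\frac r\omega\int_0^1D\Phi(x'+trv)\,v\,dt,\qquad \frac\omega r\ge N^{-1/2}. \tag{A3}
$$

Let $\mathcal U$ consist of all vectors $\Phi(x)$, $p_-(x,x')$ and $\Theta(x)v$ with $|v|=1$.

Let $\|z\|_\pi$ be the projective norm of a tensor: the least value of $\sum|c_i|$ over expansions $z=\sum c_iz_i$ in unit product vectors. The partial derivatives of $\Phi$ of order at most two are product vectors of bounded norm. By (A3), the vectors $\Phi$, $\Theta v$ and $p_\pm$ are therefore $N^C$-Lipschitz in this norm as functions of $(x',v,r)$. In particular, $\mathcal U$ has an $N^{-10}$-net of size $N^{CN}$.

### A.2 The lower layers are almost isometric

Let $\chi_0=N^3$ for Theorem 1 and $\chi_0=N^5$ for Theorems 2 and 3. Put $\eta=CN\sqrt{\log N/\chi_0}$, with a sufficiently large constant.

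**Lemma 1.** *With probability at least $1-e^{-2N}$:*

*(i) $|Sz\cdot Sz'-z\cdot z'|\le\eta$ for all $z,z'\in\mathcal U$.*

*(ii) $|\Psi z|\le C\sqrt{N\log N}\,|z|$ for all $z\in\mathcal U$ and all complex product vectors $z$.*

*Proof.* Fix a real unit tensor $z$ and apply the factors of $S$ one at a time, from the leaves upward. At each step the current tensor, reshaped as a matrix, is multiplied by an independent Gaussian matrix. By the singular value decomposition, its squared norm is multiplied by a convex combination of copies of $X$, where $\chi X$ is chi-square with $\chi$ degrees of freedom.

For integers $1\le q\le\chi/8$ we have $\mathbb EX^{\pm q}\le e^{Cq^2/\chi}$. Convexity gives $\mathbb E|Sz|^{\pm2q}\le e^{CNq^2/\chi}$. Markov's inequality with $q=\lfloor ct\chi/N\rfloor$ yields

$$
\mathbb P\big(\big||Sz|^2-1\big|>t\big)\le2e^{-ct^2\chi/N},\qquad \eta/10\le t\le1. \tag{A4}
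$$

Take products of vectors from a $1/(2N)$-net of the unit sphere of $\mathbb C^2$. There are $N^{CN}$ such products. By telescoping, the largest norm of a linear map on unit product vectors is at most twice its largest norm on these products. Apply (A4) to their real and imaginary parts, and then apply the Gaussian tail bound to $Z$. This proves (ii) for product vectors, and it gives

$$
|Sz|\le C\|z\|_\pi,\qquad|\Psi z|\le N\|z\|_\pi .
$$

Now apply the same tail bounds to the net of $\mathcal U$ and to sums and differences of its elements. The union bound succeeds because $\eta^2\chi/N$ is at least a large multiple of $N\log N$. Polarization and the last display extend the estimates to all of $\mathcal U$. ∎

From now on we work on this event. Each later probability estimate refers to an additional exceptional event.

### A.3 Input sheets

Define a map of the cube by

$$
\mu_u(x)_j=\frac{x_je^{w_j\cdot u}}{1-x_j+x_je^{w_j\cdot u}}.
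$$

Then $F_u=\mu_u\circ F_0$. The Jacobian $D\mu_u$ is diagonal, with entries in $[c,C]$.

By Lemma 1(ii), for every $x$ and every $G\le K$,

$$
|g_j(x)|\le C\sqrt{\log N}\quad\text{for at least }7N/8\text{ indices }j. \tag{A5}
$$

Put $\varsigma=e^{-C\sqrt{\log N}}$ with $C$ large. Then $F_0$ maps the cube into the open set $\mathcal X$ of points of $(0,1)^N$ that have at least $7N/8$ coordinates in $(\varsigma,1-\varsigma)$. This set does not depend on the tensors or on $G$.

For $x\in\mathcal X$, at least $3N/8$ of these coordinates also satisfy (H2) in any given direction. Hence

$$
|\mu_u(x)-\mu_{u'}(x)|\ge c\varsigma\sqrt N\,|u-u'|.
$$

Let $r_0=N^{-1/2+o(1)}$ be the value of $|u-u'|$ at which the right side equals $2\log N$.

A *sheet* is a matrix-valued function $A$ on $U$, with orthonormal columns, of one of the following kinds.

- A *pair sheet* is given by distinct $x,x'\in\mathcal X$. It is $A(u)=[p_+,p_-](\mu_ux,\mu_ux')$.
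- A *$k$-frame sheet*, for $0\le k\le N$, is given by $x\in\mathcal X$ and an $N\times k$ matrix $V$ with orthonormal columns. It is $A(u)=[\Phi(\mu_ux),\Theta(\mu_ux)V_u]$, where $V_u$ is the orthonormal polar factor of $D\mu_u(x)V$.
- A *full sheet* is an $N$-frame sheet with $V=I$. In this case $V_u=I$.

The *base points* at $u$ are $\mu_ux$ and, for a pair sheet, also $\mu_ux'$. Call $u,u'$ *linked* if a base point at $u$ is within $\log N$ of a base point at $u'$. Sheets have the following two properties.

**(S1)** The inputs linked to a given $u$ have volume at most $Cr_0^d$. Moreover, with $\widehat A=SA$,

$$
\|\widehat A(u)^{\mathsf T}\widehat A(u)-I\|\le C\eta,\qquad
\|\widehat A(u)^{\mathsf T}\widehat A(u')\|\le C\eta\quad\text{for unlinked }u,u'.
$$

Indeed, the linked inputs lie in at most four sets of diameter $r_0$. For unlinked inputs, (A1) and its derivatives give $\|A(u)^{\mathsf T}A(u')\|\le N^{-10}$. Here we express $p_-$ by (A3) if $r\le1$, and by its definition if $r>1$. Finally, every unit vector in the range of $A(u)$ is a combination of at most three elements of $\mathcal U$ with coefficients at most one, so Lemma 1(i) applies.

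**(S2)** Put $P=N$ for pair sheets, 0-frame sheets and full sheets. Put $P=N^2$ for general $k$-frame sheets with $k\ge1$. For $0<\varepsilon\le1/N$, each family has a deterministic subfamily of size at most $\varepsilon^{-C_0P}$ such that every sheet $A$ has a representative $A'$ with

$$
\sup_u\|\Psi A(u)-\Psi A'(u)\|_F\le\varepsilon .
$$

The constant $C_0$ does not depend on $\varepsilon$.

To see this, use the $O(P)$ parameters $(x',v,r)$ or $(x,V)$. The map $\mu_u$ multiplies chords and frames by diagonal matrices with entries in $[c,C]$, and these matrices are Lipschitz in the parameters. Section A.1 then shows that the columns of $A(u)$ are $N^C$-Lipschitz in the projective norm, uniformly in $u$.

## Appendix B. Averaging over one input

Distances between matrices are measured in the Frobenius norm.

**Lemma 2.** *Fix one family of sheets and a deterministic set $\mathcal T$ of matrices of the size of $\Psi A(u)$. Suppose that $\mathcal T$ has standard Gaussian measure at least $1/2$. Outside an event of probability $e^{-2N}$, every sheet of the family satisfies*

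$$
\int_U\operatorname{dist}(\Psi A(u),\mathcal T)^2\,du\le P\,N^{-1/2+o(1)}.
$$

*Proof.* Condition on an $S$ satisfying Lemma 1(i), and fix a sheet. Let $H(Z)$ be the square root of the integral. It is $\sqrt\kappa$-Lipschitz in $Z$, where

$$
\kappa=\Big\|\int_U\widehat A(u)\widehat A(u)^{\mathsf T}du\Big\|.
$$

This is also the norm of the integral operator with kernel $\widehat A(u)^{\mathsf T}\widehat A(u')$. Schur's test and (S1) give

$$
\kappa\le C(r_0^d+\eta)\le N^{-1/2+o(1)}.
$$

For fixed $u$, the matrix $Z\widehat A(u)$ has the law of $Y(\widehat A^{\mathsf T}\widehat A)^{1/2}$, with $Y$ standard Gaussian. Concentration gives $\mathbb E\operatorname{dist}(Y,\mathcal T)^2\le C$. Since $Y$ has at most $2P$ entries, or at most $2N^2$ for a full sheet,

$$
\mathbb EH^2\le C\big(1+\eta^2\,\mathbb E\|Y\|_F^2\big).
$$

Full sheets occur only when $\chi_0=N^5$. In every case the right side is therefore at most $PN^{-1/2}$.

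Concentration now gives $H\le\mathbb EH+C\sqrt{\kappa P\log N}$ simultaneously on the net of (S2) with $\varepsilon=1/N$. Passing from the net to an arbitrary sheet changes $H$ by at most $C/N$. ∎

## Appendix C. Logarithmic singularities

For a pair sheet write $\Psi A(u)=[y(u),z(u)]$. For a full sheet put $\Gamma(u)=\Psi\Theta(\mu_ux)$, an $N\times N$ matrix. Statements about full sheets assume $d\ge4$ and $\chi\ge N^5$.

An input $u$ is *$\varepsilon$-singular* for a pair sheet if more than $N/2$ coordinates of $z(u)$ have modulus below $\varepsilon$. It is $\varepsilon$-singular for a full sheet if $s_N(\Gamma(u))<\varepsilon$.

**Lemma 3.** *There is a constant $C_1$ such that, outside an event of probability $e^{-2N}$, the $N^{-C_1}$-singular inputs have volume at most $Cr_0^d$ for every pair sheet, and at most $CNr_0^d$ for every full sheet.*

*Proof.* Put $\varepsilon=N^{-C_1}$. Let $q=N$ for pair sheets and $q=1$ for full sheets, and set $n=\lceil4(C_0+1)N/q\rceil$. In both cases $n\eta\to0$.

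Condition on $S$ and fix a member of the $\varepsilon$-net of (S2). If $u_1,\dots,u_n$ are pairwise unlinked, (S1) shows that the Gram matrix of $[\widehat A(u_1),\dots,\widehat A(u_n)]$ is at least $I/2$. The matrices $\Psi A(u_i)$ thus have the joint law of $Y_i/\sqrt2+Y_i'$, where the $Y_i$ are independent standard Gaussian matrices, independent of all the $Y_i'$.

Condition on the $Y_i'$. For a pair sheet, each $u_i$ is $2\varepsilon$-singular with probability at most $2^N(C\varepsilon)^{N/2}$. For a full sheet, singularity forces some column to lie within $2\varepsilon\sqrt N$ of the span of the others. This has probability at most $CN^{3/2}\varepsilon$. For large $C_1$, both bounds are at most $\varepsilon^{q/3}$. So all $n$ inputs are $2\varepsilon$-singular with probability at most $\varepsilon^{qn/3}$.

Let $\delta=2Cnr_0^d$, with the constant from (S1). Suppose that the $2\varepsilon$-singular set has volume at least $\delta$. Choosing points one at a time, we see that its pairwise unlinked $n$-tuples have volume at least $(\delta/2)^n$. By Fubini's theorem and Markov's inequality, this has probability at most

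$$
\big(2^{d+1}\varepsilon^{q/3}/\delta\big)^n\le\varepsilon^{qn/4}\le\varepsilon^{(C_0+1)N},
$$

provided that $C_1$ is large. Sum over the net. An $\varepsilon$-singular input of any sheet is $2\varepsilon$-singular for its representative, which completes the proof. ∎

From now on, "singular" means $N^{-C_1}$-singular.

We use Cartan's estimate [18, Lecture 11, Theorem 4] in the following form. Suppose that $H$ is holomorphic on the complex disc $|s|\le6R$, that $H(0)\ne0$, and that $|H|\le e^L|H(0)|$ there. Then, for $t>0$,

$$
\big|\{s\in[-R,R]:\ \log|H(s)/H(0)|<-tL\}\big|\le CRe^{-t}, \tag{C1}
$$

with an absolute constant $C$.

**Lemma 4.** *On the event of Lemma 3:*

*(i) For every pair sheet there are index sets $I(u)$, piecewise constant in $u$ and of size at least $N/2$, such that*

$$
\zeta(u)=\frac1N\sum_{j\in I(u)}\big|\log|z_j(u)|\big|\quad\text{satisfies}\quad\|\zeta\|_{L^4(U)}\le N^{o(1)}.
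$$

*(ii) For every full sheet, $\big\|\log|\det\Gamma|\big\|_{L^4(U)}\le N^{3/2+o(1)}$.*

*Proof.* Partition $U$ into congruent cubes whose volume exceeds the bound of Lemma 3. Their side $R$ can be taken at most $Cr_0$ in case (i) and at most $CN^{1/d}r_0$ in case (ii). In both cases $R\to0$.

Each cube contains a nonsingular input $u_*$. In case (i), let $I(u)$ on this cube be the set of indices with $|z_j(u_*)|\ge N^{-C_1}$. For such $j$, put

$$
H(u)=\frac{\big[\Psi(\Phi(\mu_ux)-\Phi(\mu_ux'))\big]_j}{|x-x'|}.
$$

By (A2), $H(u)$ equals $z_j(u)$ times a factor in $[cN^{-1/2},C]$ for $u\in U$. In case (ii), put $H=\det\Gamma$.

These functions are holomorphic on the complex ball of radius $6\sqrt d\,R$ about $u_*$. On that ball, for every $a\in[0,1]^N$,

$$
|\operatorname{Im}\mu_u(a)|\le C\sqrt N R,\qquad\|D\mu_u(a)\|\le C.
$$

For complex $t$ we have $|\phi(t)|^2=|\frac2\pi\phi'(t)|^2=\cosh(\pi\operatorname{Im}t)$. Lemma 1(ii) therefore bounds each column of $\Psi\Theta(\mu_ua)$ by $N^Ce^{CNR^2}$. In case (i), integrate this bound along the segment from $x'$ to $x$. In case (ii), use Hadamard's inequality. We obtain $\log|H|\le L$ on the ball and $\log|H(u_*)|\ge-L$, where

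$$
L=C(\log N+NR^2)=N^{o(1)}\quad\text{in case (i)},
$$

$$
L=CN(\log N+NR^2)\le N^{1+2/d+o(1)}\quad\text{in case (ii)}.
$$

Apply (C1) on each real line through $u_*$ and integrate in polar coordinates. The integral of $|\log|H||^4$ over the cube is at most $CL^4R^d$. Sum over the cubes, using Minkowski's inequality for the sum over $j$ in case (i). ∎

## Appendix D. Proof of Theorem 1

### D.1 The mean-field multiplier

For $\vartheta=(G,\omega,u')\in[0,K]\times[0,\sqrt2]\times U$ and $y,z\in\mathbb R^N$, define

$$
\bar f_j=\int_{-1/2}^{1/2}f'\Big(G\sqrt{1-\omega^2/4}\;y_j+G\omega t z_j+w_j\cdot u'\Big)dt,
\qquad
Q_\vartheta(y,z)^2=\frac1N\sum_jz_j^2\bar f_j^{\,2}.
$$

Let $q_\vartheta^2$ be the mean of $Q_\vartheta^2$ for independent standard Gaussian $y,z$. Then $q_\vartheta\in[c,1/4]$, and $q_\vartheta$ is $C$-Lipschitz in $\vartheta$.

For distinct states $x,x'$, put $y=\Psi p_+$ and $z=\Psi p_-$. The vectors $g(x)$ and $g(x')$ are $G(\sqrt{1-\omega^2/4}\,y\pm\omega z/2)$. Consequently

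$$
|F_{u'}(x)-F_{u'}(x')|=G\omega\sqrt N\,Q_\vartheta(y,z). \tag{D1}
$$

Define the mean-field multiplier and the error by

$$
\mathcal R=\frac{G\omega\sqrt N\,q_\vartheta}{r},\qquad
\mathcal E(x,x')=\sup_{G,u'}\Big|\log\frac{Q_\vartheta(y,z)}{q_\vartheta}\Big|.
$$

By (D1), one step changes $\log r$ by $\log\mathcal R$, up to an error of at most $\mathcal E$. We claim that

$$
\log\rho_0(u')-Cr\le\log\mathcal R\le\log\rho_0(u'). \tag{D2}
$$

Indeed,

$$
\frac{\mathcal R}{\rho_0(u')}=\frac{2\omega}{\pi r}\cdot\frac{q_{(G,\omega,u')}}{q_{(G,0,u')}}.
$$

The lower bound follows from (A2) and the Lipschitz property of $q$. For the upper bound, let $\xi,\xi'$ be standard normal with correlation $a=1-\omega^2/2$. The Hermite expansion and $1-a^n\le n(1-a)$ give

$$
\mathbb E(\varphi(\xi)-\varphi(\xi'))^2\le\omega^2\,\mathbb E\varphi'(\xi)^2 .
$$

Taking $\varphi(t)=f(Gt+w_j\cdot u')$ shows that $q_{(G,\omega,u')}\le q_{(G,0,u')}$.

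### D.2 One step

**Proposition 1.** *Outside an event of probability $2e^{-2N}$, for all distinct $x,x'\in\mathcal X$, the function $u\mapsto\mathcal E(\mu_ux,\mu_ux')$ has $L^1(U)$ norm at most $N^{-1/8+o(1)}$ and $L^2(U)$ norm at most $N^{o(1)}$.*

*Proof.* Let $\mathcal T$ be the set of $(y,z)$ whose entries are at most $\log N$ in modulus and which satisfy

$$
\sup_\vartheta|Q_\vartheta(y,z)-q_\vartheta|\le N^{-1/3}.
$$

Bernstein's inequality and a net of mesh $1/N$ in $\vartheta$ show that its Gaussian measure tends to one.

Each $\bar f_j$ is bounded and is $C$-Lipschitz in $(y_j,z_j)$. Moving a distance $\delta\sqrt N$ from a point of $\mathcal T$ therefore changes every $Q_\vartheta$ by at most $C\delta\log N$. By Lemma 2 and Markov's inequality, $\Psi A(u)$ lies within $N^{3/8}$ of $\mathcal T$ outside a set of inputs of volume $N^{-1/4+o(1)}$. Off that set, $\mathcal E\le N^{-1/8+o(1)}$.

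We also need a bound for all $u$. Lemma 1(ii) gives $Q_\vartheta\le N$. By (A5), applied to both base points, at least $3N/4$ indices have $\bar f_j\ge e^{-C\sqrt{\log N}}$. At least $N/4$ of these belong to $I(u)$, and one of those satisfies $|\log|z_j||\le4\zeta(u)$. Thus

$$
\mathcal E(\mu_ux,\mu_ux')\le C\log N+4\zeta(u).
$$

Lemma 4(i) gives the $L^2$ bound. By the Cauchy–Schwarz inequality, the exceptional inputs contribute at most $N^{-1/8+o(1)}$ to the $L^1$ norm. ∎

### D.3 Infinite time

The events used so far depend neither on $G$ nor on the law of the input. Their total failure probability is below $e^{-N}$.

Let $\mathcal F_t$ be generated by the inputs up to time $t$. If $g(x(0))=g(x'(0))$, part (b) is trivial, so assume otherwise. Put

$$
r_t=|x(t)-x'(t)|,\qquad\epsilon_t=\mathcal E(x(t+1),x'(t+1)).
$$

The points $F_0(x(t))$ and $F_0(x'(t))$ lie in $\mathcal X$ and are $\mathcal F_{t-1}$-measurable. As long as they are distinct, (H3) and Proposition 1 give

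$$
\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]\le N^{-1/9},\qquad
\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]\le N .
$$

Finiteness of $\epsilon_t$ implies that the next two such points are distinct. By induction, the bounds hold almost surely for all $t$. The strong law for martingale differences with bounded second moments now gives

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\epsilon_t\le N^{-1/9}\quad\text{almost surely}. \tag{D3}
$$

By (D2), for $t\ge1$,

$$
\log\rho_0(u(t))-Cr_t-\epsilon_{t-1}\le\log\frac{r_{t+1}}{r_t}\le\log\rho_0(u(t))+\epsilon_{t-1}.
$$

Sum over $t$, and apply (D3) and the ergodic theorem. The right inequality proves (b). The left inequality proves (c), because $r_t\le\sqrt N$.

For (a), fix $x\in\mathcal X$ and $v\ne0$. Take $x'=x+av$ in Proposition 1 and let $a\to0$. By (D2) and Fatou's lemma, the same $L^1$ and $L^2$ bounds hold for

$$
\sup_{G,u'}\Big|\log\frac{|DF_{u'}(\mu_ux)\,v_u|}{\rho_0(u')\,|v_u|}\Big|,\qquad v_u=D\mu_u(x)v.
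$$

The martingale argument therefore applies to tangent vectors. Start it with the coordinate vectors at $F_0(x(0))$. Their directions are preserved by the diagonal matrix $D\mu_{u(0)}$. Each column of $J_T$ thus has all its limiting growth rates within $N^{-1/9}$ of $\ell(0)$. This proves (a). ∎

## Appendix E. Proof of Theorem 2

For an $N\times k$ matrix $B$, write $\operatorname{vol}B=\det(B^{\mathsf T}B)^{1/2}$. For an orthonormal $k$-frame $V$ at $x$, put

$$
\Lambda_k(u)=N\int_0^{k/N}\log\rho_\alpha(u)\,d\alpha,\qquad
\mathcal E_k(x,V)=\sup_{G,u'}\big|\log\operatorname{vol}(DF_{u'}(x)V)-\Lambda_k(u')\big|.
$$

**Proposition 2.** *Let $d\ge4$ and $\chi\ge N^5$. Outside an event of probability $CNe^{-2N}$, for all $1\le k\le N$ and every $k$-frame sheet, the function $u\mapsto\mathcal E_k(\mu_ux,V_u)$ has $L^1(U)$ norm at most $N^{1-c}$ and $L^2(U)$ norm at most $N^2$.*

*Proof.* Write $\Psi A(u)=[y,Y]$, so that $Y=\Gamma(u)V_u$. Then

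$$
DF_{u'}(\mu_ux)V_u=\gamma\,\mathsf D(y)\,Y/\sqrt N,\qquad
\mathsf D(y)=\operatorname{diag}\big(f'(Gy_j+w_j\cdot u')\big).
$$

The prefactor $\gamma$ contributes $k\log\gamma$ to both terms of $\mathcal E_k$. In this proof we may therefore set it to one and treat $G\in[0,K]$ as a free parameter.

Let $e_k$ be the $k$-th elementary symmetric polynomial. For a positive diagonal matrix $\mathsf D$, set

$$
\Omega_k(\mathsf D)=\tfrac12\log\big(N^{-k}k!\,e_k(\mathsf D_1^2,\dots,\mathsf D_N^2)\big).
$$

The Cauchy–Binet formula states that

$$
\operatorname{vol}(\mathsf DY)^2=\sum_{|I|=k}\det(Y_I)^2\prod_{j\in I}\mathsf D_j^2 . \tag{E1}
$$

Hence a change of $\mathsf D$ changes $\log\operatorname{vol}(\mathsf DY)$ by at most $\sum_j|\Delta\log\mathsf D_j|$. The same is true of $\Omega_k(\mathsf D)$.

*Step 1: typical vectors $y$.* We have

$$
2\Lambda_k=N\int_0^{k/N}\log\alpha\,d\alpha+\inf_{t\in\mathbb R}\big[N\langle\log(1+e^tb)\rangle-kt\big]. \tag{E2}
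$$

Indeed, at $\alpha=k/N$ the minimizer is $e^t=\alpha/\rho_\alpha^2$, by (2). The derivative of the infimum with respect to $k$ is $-t$, and the infimum vanishes at $k=0$. The case $k=N$ follows by continuity.

Replace $N\langle\log(1+e^tb)\rangle$ in (E2) by $\sum_j\log(1+e^t\mathsf D_j^2)$. The result is $2\Omega_k(\mathsf D)+O(\log N)$. To see this, expand

$$
\prod_j(1+e^t\mathsf D_j^2)=\sum_ie_i\,e^{it}.
$$

The sum is always at least its $k$-th term. Since the sequence $(e_i)$ is log-concave, that term is the largest for some $t$. Stirling's formula accounts for the integral in (E2).

Now let $y$ be standard Gaussian and put $a_j=\log\mathsf D_j(y)^2$. The functions $a\mapsto\log(1+e^{t+a})$ are 1-Lipschitz. Uniformly in $t$, the replacement above therefore changes the bracket by at most

$$
\int_{\mathbb R}\Big|\sum_j\big(\mathbf 1\{a_j\le a\}-\mathbb P(a_j\le a)\big)\Big|\,da .
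$$

The $a_j$ are independent with uniformly Gaussian tails, so this has mean at most $C\sqrt N$. Thus, for each $(G,u')$,

$$
\mathbb E\max_k|\Omega_k(\mathsf D(y))-\Lambda_k|\le C\sqrt N.
$$

Both terms are $CN$-Lipschitz in $(G,u')$ when $|y|\le2\sqrt N$. Put $c_1=1/(2d+6)$ and apply Markov's inequality on a net of mesh $N^{-c_1}$. It follows that

$$
\mathcal T_0=\Big\{y:\ \max_j|y_j|\le2\sqrt{\log N},\quad \sup_{k,G,u'}|\Omega_k(\mathsf D(y))-\Lambda_k|\le CN^{1-c_1}\Big\}
$$

has Gaussian measure tending to one.

*Step 2: typical matrices $Y$.* Let $Y$ be a standard Gaussian $N\times k$ matrix, and fix $\mathsf D$ with entries in $[N^{-1/100},1]$. By (E1),

$$
\operatorname{vol}(\mathsf DY/\sqrt N)^2=e^{2\Omega_k(\mathsf D)}X,
$$

where $X$ is a convex combination of the variables $\det(Y_I)^2/k!$. Each of these is a product of independent normalized chi-square variables with $1,\dots,k$ degrees of freedom. So $\mathbb EX=1$, and concavity gives $\mathbb E\log X\ge-C\log N$. Hence $\mathbb E|\log X|\le C\log N$.

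Next we count small singular values. Put $p=\lceil N^{19/20}\rceil$, and delete at most $p$ columns to obtain a matrix $Y'$ with $k'\le N-p$ columns. The inverse Wishart formula gives

$$
\mathbb E\operatorname{tr}(Y'^{\mathsf T}Y'/N)^{-1}=\frac{Nk'}{N-k'-1}\le\frac{N^2}{p-1}.
$$

By interlacing and Markov's inequality, with probability at least $0.9$,

$$
Y/\sqrt N\text{ has at most }CN^{19/20}\text{ singular values below }N^{-1/20}. \tag{E3}
$$

The column argument in Lemma 3 also gives $s_k(Y)\ge N^{-2}$ with probability tending to one.

Put $\tau=N^{-1/16}$ and define a regularized logarithmic volume by

$$
\mathcal L_{\mathsf D}(Y)=\sum_{i\le k}\log\max\{s_i(\mathsf DY/\sqrt N),\tau\}.
$$

Mirsky's inequality states that $\sum_i(s_i(B)-s_i(B'))^2\le\|B-B'\|_F^2$. It shows that $\mathcal L_{\mathsf D}$ is $\tau^{-1}$-Lipschitz.

Suppose that $Y/\sqrt N$ has at most $CN^{19/20}$ singular values below $\frac12N^{-1/20}$, and none below $N^{-C}$. Since $\frac12N^{-1/20-1/100}>\tau$, the cutoff affects at most $CN^{19/20}$ terms. Therefore

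$$
0\le\mathcal L_{\mathsf D}(Y)-\log\operatorname{vol}(\mathsf DY/\sqrt N)\le CN^{19/20}\log N. \tag{E4}
$$

These estimates place the median of $\mathcal L_{\mathsf D}$ within $CN^{19/20}\log N$ of $\Omega_k(\mathsf D)$. When $\|Y\|\le3\sqrt N$, both quantities are $N^C$-Lipschitz in $\mathsf D$. Concentration and a net of $N^{CN}$ diagonal matrices then give, with probability tending to one,

$$
\sup_{N^{-1/100}\le\mathsf D\le1}|\mathcal L_{\mathsf D}(Y)-\Omega_k(\mathsf D)|\le CN^{19/20}\log N. \tag{E5}
$$

Let $\mathcal T_k$ consist of the matrices $[y,Y]$ for which $Y$ satisfies (E3) and (E5). Its Gaussian measure is at least $1/2$.

*Step 3: integration over a sheet.* Apply Lemma 2 to 0-frame sheets with $\mathcal T_0$ and to $k$-frame sheets with $\mathcal T_k$. Apply Lemma 3 to the full sheet with the same $x$. Outside a set of volume $N^{-1/4+o(1)}$, the input $u$ is nonsingular and

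$$
|y-y_0|\le N^{3/8},\qquad\|Y-Y_0\|_F\le N^{7/8}
$$

for some $y_0\in\mathcal T_0$ and some $Y_0$ satisfying (E3) and (E5).

For such $u$ we make three replacements in $\log\operatorname{vol}(\mathsf D(y)Y/\sqrt N)$.

1. Replace $y$ by $y_0$. By (E1), this costs at most $CN^{7/8}$. The entries of $\mathsf D(y_0)$ lie in $[N^{-1/100},1]$.
2. Pass to $\mathcal L_{\mathsf D(y_0)}$ by (E4). Its hypotheses hold because $s_k(Y)\ge s_N(\Gamma)\ge N^{-C_1}$, and because Mirsky's inequality allows at most $4N^{17/20}$ additional singular values below $\frac12N^{-1/20}$.
3. Replace $Y$ by $Y_0$. This costs at most $N^{7/8}/\tau=N^{15/16}$.

Now (E5) and the definition of $\mathcal T_0$ give $\mathcal E_k\le N^{1-c}$ for these inputs.

For arbitrary $u$, Lemma 1(ii) gives $\|\Gamma\|\le N$ and $\sum_j|\log\mathsf D_j(y)|\le CN\log N$. Moreover,

$$
\|\Gamma\|^k\ge\operatorname{vol}(\mathsf DY)\ge\det\mathsf D\cdot|\det\Gamma|\,\|\Gamma\|^{-(N-k)}.
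$$

Since $|\Lambda_k|\le CN$ by (3), we obtain

$$
\mathcal E_k\le CN\log N+\big|\log|\det\Gamma(u)|\big|.
$$

Lemma 4(ii) gives the $L^2$ bound.

At nonsingular inputs the right side is at most $CN\log N$. The nonsingular exceptional inputs therefore contribute at most $N^{3/4+o(1)}$ to the $L^1$ norm. The singular inputs have volume at most $N^{-1+o(1)}$, because $d\ge4$. By Hölder's inequality and Lemma 4(ii), they contribute at most $N^{3/2-3/4+o(1)}$. This proves the proposition. ∎

*Proof of Theorem 2.* Start with any fixed $k$-frame at $F_0(x(0))$, transport it by the dynamics and orthonormalize at each step. Its volume growth is the product of the one-step volume factors. The argument for (D3), with Proposition 2 in place of Proposition 1, shows that the frame almost surely never degenerates. After decreasing $c$, it also shows that all its limiting growth rates lie within $N^{1-c}$ of

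$$
\mathbb E\Lambda_k(u(0))=N\int_0^{k/N}\ell(\alpha)\,d\alpha .
$$

The product $s_1\cdots s_k$ is within a factor $2^N$ of the largest volume growth of a coordinate $k$-frame. This proves (4).

For a single exponent, take $c\le2/9$ and put $p=\lceil N^{1-c/2}\rceil$. The number $\log s_k$ is at least the average of the next $p$ such logarithms. If $k\ge p$, it is at most their average over the indices in $(k-p,k]$. If $k<p$, use $s_k\le s_1$ and Theorem 1(a). The claim follows from (4), because $\ell$ is $C_\delta$-Lipschitz on $[0,1-\delta/2]$ by (3). ∎

## Appendix F. Proof of Theorem 3

In this appendix constants may also depend on $\gamma$. Write $\ell^+=\max(\ell,0)$.

### F.1 Lower bound

We use Yomdin's inequality for random maps [19, 20]. Consider independent, identically distributed maps drawn from a $C^\infty$-compact family of self-maps of a compact manifold. Then the exponential growth rate of the volume of the image of a smooth disc, counted with multiplicity, is almost surely at most the topological entropy.

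The maps $F_u$ extend to the torus $(\mathbb R/4\mathbb Z)^N$. Their images lie in the cube, so the extension does not change the entropy.

By Lemma 3, $Dg$ is invertible on some open set. Choose a flat $k$-disc in it. Appendix E shows that, at each point of the disc, the tangent volume almost surely grows at rate at least $N\int_0^{k/N}\ell-N^{1-c}$. By Fubini's theorem and Fatou's lemma, the same lower bound holds for the volume of the disc. Since $\ell$ is decreasing and bounded above, maximizing over $k$ gives

$$
h\ge N\int_0^1\ell^+-o(N).
$$

### F.2 Upper bound

Fix a block length $m$. For a square matrix $B$, put

$$
\Xi(B)=\sum_i\log\max\{s_i(B),1\}.
$$

This function is $\sqrt N$-Lipschitz in the Frobenius norm.

Since $G=O(N^{-1/2})$, Lemma 1(ii) gives

$$
|g(x)|+\|Dg(x)\|\le C\sqrt{\log N}\quad\text{for all }x. \tag{F1}
$$

Call the word $u(0),\dots,u(m)$ *spread* if its letters are pairwise at least $N^{-1/4}$ apart. We claim that, with probability tending to one over the tensors, every spread word and every $x(0)$ satisfy

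$$
\Xi(J_m)\le\max_{0\le k\le N}\sum_{t=1}^m\Lambda_k(u(t))+2N. \tag{F2}
$$

For a spread word, (F1) and (H2) show that $x(1),\dots,x(m)$ are pairwise more than $\log N$ apart. Fix any points $x_1,\dots,x_m$ with this property and any letters $u_1,\dots,u_m$. Put $\mathsf D_t=\operatorname{diag}(f'(w_j\cdot u_t))$. As in (S1), given $S$, we can write

$$
[\Psi\Theta(x_1),\dots,\Psi\Theta(x_m)]=[Y_1,\dots,Y_m]\,\Sigma^{1/2},\qquad\|\Sigma-I\|\le Cm\eta,
$$

with independent standard Gaussian matrices $Y_t$.

Let $\Pi$ be the ordered product of the matrices $\gamma\mathsf D_tY_t/\sqrt N$. Rotation invariance and (E1) give

$$
\mathbb E\,e^{2\Xi(\Pi)}\le\sum_k\mathbb E\|\wedge^k\Pi\|_F^2
=\sum_k\binom Nk\prod_{t=1}^m\gamma^{2k}e^{2\Omega_k(\mathsf D_t)}.
$$

Step 1 of Appendix E and $G=O(N^{-1/2})$ give

$$
k\log\gamma+\Omega_k(\mathsf D_t)\le\Lambda_k(u_t)+C\sqrt N .
$$

Consider the set of tuples $(Y_t)$ with all $\|Y_t\|\le3\sqrt N$ and

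$$
\Xi(\Pi)\le\max_k\sum_t\Lambda_k(u_t)+N .
$$

By Markov's inequality, this set has Gaussian measure at least $1/2$.

Take a net of mesh $N^{-C}$ and size $N^{C_mN}$ in the admissible points and letters. By concentration, with probability tending to one, every member of the net has $(Y_t)$ within $C_m\sqrt{N\log N}$ of its corresponding set. The factor $\Sigma^{1/2}$ and the passage from the net add at most $C_m$ to this distance.

By (F1), the true diagonal factor at time $t$ differs from $\mathsf D_t$ by at most $C\sqrt{\log N}$ in Frobenius norm. Thus each factor of $J_m$ is within $C_m\log N$, in that norm, of the corresponding factor of a product $\Pi$ satisfying the last display. All factors have operator norm at most $C\sqrt{\log N}$. Telescoping gives

$$
|\Xi(J_m)-\Xi(\Pi)|\le\sqrt N(\log N)^{C_m},
$$

which proves (F2).

A word fails to be spread with probability $O_m(N^{-d/4})$. For such words, (F1) still gives $\Xi(J_m)\le C_mN\log\log N$.

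We now count trajectories. Fix $N$ and $m$, and take $\varepsilon$ small. Consider a set of possible states $x(1)$ of diameter at most $\varepsilon$. After $m$ steps it lies within $\varepsilon/10$ of an ellipsoid with semi-axes $\varepsilon s_i(J_m)$. A volume comparison covers this image by $C^Ne^{\Xi(J_m)}$ sets of diameter at most $\varepsilon$, with $C$ absolute.

Iterate over consecutive blocks. Within a block, distances grow by at most a fixed factor. The ergodic theorem and (F2) then give

$$
h\le\frac{CN+\mathbb E\sup_{x(0)}\Xi(J_m)}{m}
\le\mathbb E\max_k\frac1m\sum_{t=1}^m\Lambda_k(u(t))+\frac{CN}{m}+o(N).
$$

The expectation on the right is at most

$$
N\int_0^1\ell^++N\int_0^1\mathbb E\Big|\frac1m\sum_{t=1}^m\log\rho_\alpha(u(t))-\ell(\alpha)\Big|\,d\alpha .
$$

By (3), $|\log(\rho_\alpha/\gamma)|\le C+|\log(1-\alpha)|$. Independence of the inputs therefore bounds the second term by $CN/\sqrt m$. Letting $N\to\infty$ and then $m\to\infty$ completes the proof. ∎
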